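# Quasi-Concavity in Probabilistic Constrained Programming without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint constraint $\mathbb P(Tx\le b)\ge p$ when the rows of $T$ are independent, have the same distribution up to shift and positive scale, and are linear functions of independent logconcave factors. For normal factors the feasible set is convex by a theorem of Prékopa. We prove convexity for all symmetric logconcave factors, uniform ones included, whenever $p$ exceeds an absolute constant $p_0<1$. This constant, which is not computed, does not depend on the distributions, the size of the matrix, the means or the right-hand sides. For skewed factors whose densities fall on both sides of the mode, the threshold depends on one shape parameter only. If each non-normal factor contributes at most a fraction $\delta$ of the standard deviation, the threshold is at most $1/2+O(\delta)$. Counterexamples delimit the assumptions, and a multiperiod portfolio model is discussed.

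## 1 Introduction

A linear program with an $r\times n$ random technology matrix $T$ leads to the problem

$$
\begin{aligned}&\text{minimize}\ \ c^Tx\\ &\text{subject to}\ \ \mathbb P(Tx\le b)\ge p,\quad x\in E,\end{aligned}\tag{1.1}
$$

where $E$ is convex and $p$ is a prescribed reliability. The basic question is whether the feasible set is convex.

For one normal row and $p\ge1/2$ this was proved in [5, 17]. For one row, normality is not needed: any symmetric logconcave distribution will do [7]. The geometric reason is the theorem of Meyer and Reisner on floating bodies [11]; see also [1].

With several independent rows, the probability in (1.1) is a product, and quasi-concavity need not survive multiplication. The classical positive result is the following.

**Theorem 1.1** (Prékopa [12]). *If the rows of $T$ are independent and normal with proportional covariance matrices, then $\{x\mid\mathbb P(Tx\le b)\ge p\}$ is convex for $p\ge1/2$.*

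Henrion and Strugarek [4] treat non-proportional normal rows above a threshold that depends on the data. A two-sided normal constraint is treated in [10]. Convexity at high levels is obtained, under further hypotheses, for elliptical distributions in [8, 16] and for normal mean-variance mixtures in [18]. These results rely on normal or radial structure. They do not cover, for example, a nominal matrix whose entries carry independent, identically distributed uniform errors.

Prékopa, Yoda and Subasi [14] looked for a property of the individual probabilities that passes to their product. They proposed uniform quasi-concavity, which requires all of them to order the decisions in the same way. For nondegenerate normal rows and $b>0$, they showed that this forces proportional covariances and also equal ratios of mean vector to right-hand side. To allow free means, a different property is needed. We use a second order differential inequality with a coefficient shared by all rows (Definition 2.1).

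Our model is

$$
T_i=\mu_i^T+s_i\,(\xi^{(i)})^TA,\qquad i=1,\dots,r.\tag{1.2}
$$

Here $\mu_i\in\mathbb R^n$, $s_i>0$ and $A\in\mathbb R^{d\times n}$ are arbitrary. The $\xi^{(i)}$ are independent copies of a vector $\xi\in\mathbb R^d$ whose components, the *factors*, are independent and have logconcave densities. The factors need not be identically distributed. Normal factors give the setting of Theorem 1.1.

**Definition 1.1.** *A random variable $X$ with logconcave density $g$ is $\eta$-peaked, where $\eta>0$, if there are $t_-<t_0<t_+$ such that*
$$
g(t_\pm)<(1-\eta)g(t_0),\qquad \mathbb P(X<t_-)>\eta,\qquad \mathbb P(X>t_+)>\eta .
$$

Every logconcave density that is continuous on $\mathbb R$ is $\eta$-peaked for some $\eta$. This includes the gamma, beta and Weibull densities with shape parameters greater than one.

The main result, Theorem 3.1, states that in model (1.2) the feasible set is convex above an absolute threshold $p_0<1$ if the factors are symmetric. If they are $\eta$-peaked, it is convex above a threshold $p_0(\eta)<1$. The thresholds that the proof yields are very close to one, and we do not know whether $1/2$ suffices in the symmetric case. Theorem 3.2 gives a threshold near $1/2$ when no non-normal factor is large.

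Section 2 contains the convexity criterion and the estimates. Section 3 proves the theorems and gives counterexamples. Section 4 returns to the portfolio problem of [14].

## 2 Preliminary Results

The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants keep their values. We write $\mathbb E[Z;B]=\mathbb E[Z1_B]$.

We may assume $\mathbb E\xi=0$. With $\Psi(x,y)=\mathbb P(\xi^Tx\le y)$ we have
$$\mathbb P(T_ix\le b_i)=\Psi\big(Ax,(b_i-\mu_i^Tx)/s_i\big).$$
Both arguments are linear in $(x,b)$, so it suffices to treat $A=I$, $\mu_i=0$, $s_i=1$. The probability of the $i$-th constraint is then $h_i=\Psi(x,b_i)$. If a lower bound $\underline b_i$ is also imposed, it is $h_i=\Psi(x,b_i)+\Psi(-x,-\underline b_i)-1$, provided $x\ne0$ and $\underline b_i\le b_i$. The joint probability and its Bonferroni bound are
$$h=\prod_i h_i,\qquad h^B=1-\sum_i(1-h_i).$$

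Fix a point $x$ and a direction $v$. In this section we make two regularity assumptions, which are removed by approximation in Section 3.

* **(R1)** Each factor has a positive smooth logconcave density which, with all its derivatives, has Gaussian decay.
* **(R2)** $d\ge3$, and the vectors $(x_j,v_j)\in\mathbb R^2$ are pairwise linearly independent.

Put $X_j=x_j\xi_j$, $S=\sum X_j$, $Y=v^T\xi$, and let $\sigma_j$ be the standard deviation of $X_j$. At most one $x_j$ vanishes, and that index is omitted whenever we divide by $x_j$ or $\sigma_j$. The pair $(S,Y)$ has a positive, smooth, rapidly decreasing density, even after one factor is deleted. With $f_S$ the density of $S$, define
$$
N(y,z)=f_S(y)\,\mathbb E[(Y-z)^2\mid S=y].
$$

**Definition 2.1.** *A number $\gamma$ is a common multiplier for $(x,v)$ at level $p$ if*
$$
(\partial_y+\gamma\,\partial_z)N(y,z)<0\tag{2.1}
$$
*for all $z$ and all $y$ with $\mathbb P(S\le y)\ge p$.*

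The next lemma is a differential form of a familiar aggregation principle; compare [15]. Derivative formulas of the kind used in its proof appear in [3].

**Lemma 2.1.** *Let $0<p<1$ and $x(t)=x+tv$, $0\le t\le1$, and let the bounds be affine in $t$. Suppose that each pair $(x(t),v)$ has a common multiplier at level $p$. If lower bounds are present, suppose that the same number serves for $(-x(t),-v)$. If $h>p$ at both endpoints, then $h\ge p$ on $[0,1]$. The same holds for $h^B$.*

*Proof.* Let $\varrho$ be the density of $(S,Y)$. The function
$$\psi(t)=\Psi(x+tv,y+tz)=\int\!\int_{-\infty}^{y+t(z-w)}\varrho(s,w)\,ds\,dw$$
satisfies $\psi'(0)=\frac12\partial_zN$ and $\psi''(0)=\partial_yN$. Thus (2.1) says that $\psi''+2\gamma\psi'<0$ at $t=0$.

Suppose $\min h<p$. Relax all bounds by the same amount until $\min h=p$. This minimum is attained at an interior point. There every $h_i$, and hence every value of $\Psi$ involved, is at least $p$. Therefore $h_i''+2\gamma h_i'<0$ for all $i$, with one $\gamma$, and
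$$
(\log h)''+2\gamma(\log h)'\le\sum_i\frac{h_i''+2\gamma h_i'}{h_i}<0 .
$$
This is impossible at an interior minimum. For $h^B$, add the inequalities for the $h_i$. □

Logconcavity is preserved by affine maps, by multiplication of the density by a logconcave function, and in particular by conditioning on a convex set [13]. We also use three standard facts.

**(L1)** A logconcave density $\varrho$ on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance satisfies $\varrho(u)\ge c$ for $|u|\le c$, and $\varrho(u)\le Ce^{-c|u|}$ everywhere (see [9, §5] and [6]).

**(L2)** If $\ell$ is an affine function of a logconcave vector and $B$ is any event with $\mathbb P(B)\ge1/2$, then $\mathbb E[|\ell|;B]\ge c(\mathbb E\ell^2)^{1/2}$ and $\mathbb E[\ell^2;B]\ge c\,\mathbb E\ell^2$. Indeed, $\mathbb P(\ell^2\le c\,\mathbb E\ell^2)\le1/4$. This follows from (L1) if $\operatorname{Var}\ell\ge\mathbb E\ell^2/16$, and from Chebyshev's inequality otherwise.

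**(L3)** Let $f$ be a logconcave density on $\mathbb R$ with distribution function $F$, and let $\bar F=1-F$. Then $f/F$ is nonincreasing and $f/\bar F$ is nondecreasing. In particular, $f(s)\le f(t)/F(t)$ for $s\ge t$, and $f(s)\le f(t)/\bar F(t)$ for $s\le t$.

To *tilt* a variable $X$ by $\lambda$ means to multiply its density by $e^{\lambda t}$ and normalize. We denote the resulting mean and standard deviation by $m(\lambda)$ and $\sigma(\lambda)$. Part (i) below is the known self-concordance of logconcave exponential families; see [2].

**Lemma 2.2.** *Let $X$ be a nonzero partial sum of the $X_j$, with density $f$, distribution function $F$ and standard deviation $\sigma$. Let $y=m(\lambda)$.*

*(i) $|1/\sigma(\lambda)-1/\sigma|\le C|\lambda|$. Consequently $0\le y\le4\lambda\sigma^2$ if $0\le\lambda\sigma\le c$.*

*(ii) $|\lambda|+1/\sigma\le Cf(y)/(F(y)\bar F(y))$.*

*(iii) If $\lambda\ge0$, then $\bar F(y)\ge ce^{-C\lambda y}$.*

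*Proof.* We have $m'(\lambda)=\sigma(\lambda)^2$. The derivative of $\sigma(\lambda)^2$ is the tilted third central moment, which is at most $C\sigma(\lambda)^3$ in modulus by (L1). Hence $1/\sigma(\lambda)$ is $C$-Lipschitz, and (i) follows.

By (L1), the tilted density is at most $C$ times its value at $y$. So $f(t)\le Cf(y)e^{-\lambda(t-y)}$. Integration over the appropriate half-line gives $|\lambda|\min(F(y),\bar F(y))\le Cf(y)$. Also $f/(F\bar F)\ge\max f\ge c/\sigma$ by (L3). This proves (ii).

By (L1) and $\mathbb Ee^{\lambda X}\ge1$, we have $\bar F(y)\ge ce^{-\lambda y-\lambda\sigma(\lambda)}$. The Lipschitz bound gives
$$y=\int_0^\lambda\sigma(t)^2dt\ge\frac{\lambda\sigma(\lambda)^2}{1+C\lambda\sigma(\lambda)} .$$
Thus $\lambda\sigma(\lambda)\le C(1+\lambda y)$, which proves (iii). □

If the law of $\xi$ is tilted by $e^{\lambda S}$, the factors remain independent and logconcave. Write $m_j(\lambda)$ and $\sigma_j(\lambda)$ for the tilted mean and standard deviation of $X_j$. Define the increasing function $\lambda(y)$ by $\sum_j m_j(\lambda(y))=y$.

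**Lemma 2.3.** *For real weights $\theta_j$, put $\bar\theta=\sum\theta_j$ and $\gamma=\sum\theta_jv_j/x_j$. Then, with $\lambda=\lambda(y)$,*
$$
\big|(\bar\theta\,\partial_y+\gamma\,\partial_z)\log N(y,z)+\bar\theta\lambda\big|\le C\Big(\sum_j\frac{\theta_j^2}{\sigma_j(\lambda)^2}\Big)^{1/2}.\tag{2.2}
$$

*Proof.* Fix $\lambda$ and tilt. This multiplies $N$ by a constant times $e^{\lambda y}$, which accounts for the term $\bar\theta\lambda$.

Under the tilted law, let $\bar S$ be the standardization of $S$, and let $\bar W$ be the standardized residual of the linear regression of $Y$ on $S$. Their joint density $\varrho=e^{-G}$ satisfies (L1). In these affine coordinates the tilted $N$ is a constant multiple of
$$
\bar N(s,u)=\int(w-u)^2\varrho(s,w)\,dw,\tag{2.3}
$$
and the point of interest has $s=0$.

Adding $\theta_j$ to each $X_j$ moves $(S,Y)$ by $(\bar\theta,\gamma)$. By the Cauchy–Schwarz inequality, it moves each of $\bar S,\bar W$ by at most the square root in (2.2). It therefore suffices to prove $|\nabla\bar N(0,u)|\le C\bar N(0,u)$.

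By (L1), $\bar N(0,u)\ge c(1+u^2)$ and $|\partial_u\bar N(0,u)|\le C(1+|u|)$. Convexity of $G$ gives
$$G(\pm c,0)\ge G(0,w)\pm c\,G_s(0,w)-wG_w(0,w).$$
Together with (L1), this yields $c|\varrho_s|\le C\varrho-w\varrho_w$ on the line $s=0$. Multiplying by $(w-u)^2$ and integrating by parts, we obtain $|\partial_s\bar N(0,u)|\le C(1+u^2)$. □

Suppose $\operatorname{Var}S=1$ and $\theta_j=\sigma_j^2$. Then $\bar\theta=1$ and $\gamma=\operatorname{Cov}(S,Y)$, and Lemma 2.2(i) gives
$$
\Big(\sum_j\sigma_j^4/\sigma_j(\lambda)^2\Big)^{1/2}\le1+C|\lambda|\max_j\sigma_j.\tag{2.4}
$$

Lemma 2.3 yields (2.1) when many factors contribute. It is too coarse when one factor dominates. For instance, with a dominant uniform factor, $N$ can be constant in $y$ on an interval, leaving no room for an error term. The next lemma handles a dominant factor.

Write $S=X+R$ with $X=X_1\neq0$. Assume $\operatorname{Var}R=1$ and $v_1=0$, so that $X$ is independent of $(R,Y)$. Put $a=\operatorname{Cov}(R,Y)$. Let $g$ be the density of $X$ and $\alpha$ a mode of $g$. Let $f$ and $F$ be the density and distribution function of $R$. By (L1), there is an absolute $\tau_0\in(0,1)$ with $F(-\tau_0)\ge c$ and $\bar F(\tau_0)\ge c$. Define
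$$
\omega(y)=\inf_{u\ge0}\frac{g(\alpha)f(y-\alpha)}{g(\alpha+u)f(y-\alpha-u)}.\tag{2.5}
$$
Since $f$ is logconcave, $\omega$ is nonincreasing.

**Lemma 2.4.** *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Let $\tau\ge\tau_0$, $0<\kappa\le1/2$ and $0<\beta\le c_1\kappa F(-\tau)^{C_1}$. If $y>\alpha$ and*
$$
g(y+\tau)\le(1-\kappa)\,g(y+\tau/2),\qquad\omega(y)\le c_1\beta^4,\tag{2.6}
$$
*then (2.1) holds with $\gamma=\beta a$, for all $z$, at $y$ and at every larger value.*

*Proof.* Both conditions in (2.6) persist when $y$ increases, so we consider only the given $y$. Fix $z$ and put
$$
\ell=Y-z,\qquad L=y-\alpha,\qquad \nu(t)=-g'(y-t),\qquad M(t)=f(t)\,\mathbb E[\ell^2\mid R=t].
$$
Then $\nu\ge0$ on $(-\infty,L)$, $\nu\le0$ on $(L,\infty)$, and $\int_L^\infty|\nu|=g(\alpha)$. Since $N=\int g(y-t)M(t)\,dt$ and $g(y-s)=\int_{-\infty}^s\nu$, we have
$$
-(\partial_y+\beta a\,\partial_z)N=\int\nu(t)Q(t)\,dt,\qquad Q(t)=M(t)+2\beta a\,\mathbb E[\ell;R>t].\tag{2.7}
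$$
We show that the integral over $t<L$ outweighs the rest.

Let $\ell_t=\ell-a(R-t)$ and $\zeta=\log(F/\bar F)$. The proof of Lemma 2.3 applies equally to $(R,Y)$. By (2.4) and Lemma 2.2(ii), the logarithmic derivative of $s\mapsto f(s)\mathbb E[\ell_t^2\mid R=s]$ is at most $C\zeta'(s)$ in modulus. Hence
$$
f(s)\,\mathbb E[\ell_t^2\mid R=s]\le M(t)\,e^{C|\zeta(s)-\zeta(t)|}.\tag{2.8}
$$
Set $H(t)=f(t)/\bar F(t)$ for $t\ge0$, and $H(t)=1$ for $t<0$. By (L1) and (L3), the conditional density of $R$ given $R>t$ is at most $CH(t)$.

*Step 1: $t\ge0$.* Write $H=H(t)$. The density bound and the inequality $\bar F(t+u)\le\bar F(t)e^{-Hu}$ give
$$
\mathbb E[R-t;R>t]\ge c\bar F(t)/H,\qquad\mathbb E[(R-t)^2;R>t]\le2\bar F(t)/H^2 .
$$
Choose $t'$ with $\bar F(t')=\bar F(t)/2$. Then $t'-t\le1/H$ and $\zeta(t')-\zeta(t)\le C$. Integrate (2.8) over $(t,t')$ and apply (L2) conditionally on $R>t$. This gives $\mathbb E[\ell_t^2;R>t]\le CM(t)/H$.

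Since $\ell=\ell_t+a(R-t)$, the Cauchy–Schwarz inequality now yields
$$
2a\,\mathbb E[\ell;R>t]\ge ca^2\bar F(t)/H-CM(t),
$$
$$
H\,\mathbb E[\ell^2;R>t]\le CM(t)+4a^2\bar F(t)/H .
$$
If $c_1$ is small, it follows that
$$
Q(t)\ge c\beta\,\mathbb E[H\ell^2+a^2/H;\,R>t].\tag{2.9}
$$

*Step 2: $t<0$.* First let $-\tau\le t\le0$. Integrating (2.8) between the quartiles of $R$ and using (L2), we get
$$\mathbb E\ell_t^2\le\Gamma M(t),\qquad\Gamma=CF(-\tau)^{-C_1}.$$
This defines $C_1$. By Chebyshev's inequality we may assume $\Gamma\ge1+\tau$. Then
$$\mathbb E\ell^2+a^2\le2\Gamma M(t)+3\Gamma a^2(1+|t|).$$

Let $s\le t$, and suppose that either $s=t$ or $t\le-\tau/2$. Then $\mathbb E[R-t;R>s]\ge c(1+|t|)$. Indeed, in the first case the left side is at least $\mathbb ER_++|t|\bar F(0)$. In the second it is at least $|t|\bar F(0)$, and $|t|\ge\tau_0/2$. Consequently
$$
2a\,\mathbb E[\ell;R>s]\ge ca^2(1+|t|)-C\Gamma M(t)\ge\frac c\Gamma(\mathbb E\ell^2+a^2)-C\Gamma M(t).
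$$
For $s\in[-\tau,0]$ use this with $t=s$. For $s<-\tau$, average it over $t\in[-\tau,-\tau/2]$ with weight $\nu(t)$. By (2.6),
$$\int_{-\infty}^{-\tau}\nu\le\kappa^{-1}\int_{-\tau}^{-\tau/2}\nu .$$
Integration against $\nu(s)\,ds$ therefore gives
$$
\int_{-\infty}^0\nu Q\ge\Big(1-\frac{C\beta\Gamma}\kappa\Big)\int_{-\tau}^0\nu M+\frac{c\beta}\Gamma(\mathbb E\ell^2+a^2)\int_{-\infty}^0\nu .\tag{2.10}
$$
If $c_1$ is small, the first term is nonnegative and $1/\Gamma\ge\beta$.

*Step 3: the positive part.* Define a probability measure on pairs $(\xi,t)$ by
$$d\hat{\mathbb P}=Z^{-1}\nu(t)\,1_{\{t<\min(R,L)\}}\,dt\,d\mathbb P,$$
where $Z$ is the normalizing constant. By (2.9) and (2.10),
$$\int_{-\infty}^L\nu Q\ge c\beta^2Z\,\hat{\mathbb E}[H\ell^2+a^2/H].$$
Under $\hat{\mathbb P}$ the density of $\xi$ is multiplied by $g(y-\min(R,L))/Z$. This function is logconcave, because $g(y-\cdot)$ is maximal at $L$. Hence $\xi$ remains logconcave.

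Let $\hat f$ and $D$ be the density and standard deviation of $R$ under $\hat{\mathbb P}$. Given $t$, the density of $R$ is at most $CH(t)$, so $D^2\ge c\,\hat{\mathbb E}H^{-2}$. Thus $H\ge c/D$ with probability at least $1/2$. Use (L2) on this event, and also the inequality $H\ell^2+a^2/H\ge2|a\ell|$. We obtain
$$
\int_{-\infty}^L\nu Q\ge c\beta^2Z\Theta,\qquad\Theta=\frac{\hat{\mathbb E}\ell^2}D+|a|(\hat{\mathbb E}\ell^2)^{1/2}>0.\tag{2.11}
$$

*Step 4: the negative part.* We have $\omega=\omega(y)=\hat f(L)/\max_{s\le L}\hat f(s)<1$. So the modes of $\hat f$ lie to the left of $L$. For $t\ge L$, (L1) and (L3) give
$$\hat f(t)\le C\omega/D,\qquad\hat{\mathbb P}(R>t)\le\omega .$$
Applying (L1) to the standardized pair $(R,Y)$, we also get
$$\hat f(t)\,\hat{\mathbb E}[\ell^4\mid R=t]\le C(\hat{\mathbb E}\ell^2)^2/D .$$
By the Cauchy–Schwarz inequality, for $t\ge L$,
$$
g(\alpha)Q(t)=Z\Big(\hat f(t)\,\hat{\mathbb E}[\ell^2\mid R=t]+2\beta a\,\hat{\mathbb E}[\ell;R>t]\Big)\le C\sqrt\omega\,Z\Theta .
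$$
Together with (2.11), this shows that (2.7) is at least $(c\beta^2-C\sqrt\omega)Z\Theta$. That quantity is positive if $c_1$ is small. □

## 3 The Main Result

We now combine the two estimates.

**Theorem 3.1.** *Let $T$ be given by (1.2).*

*(a) There is an absolute constant $p_0<1$ such that, if all factors are symmetric and $p_0<p<1$, the sets*
$$
\{(x,b)\mid\mathbb P(Tx\le b)\ge p\},\qquad\{(x,\underline b,b)\mid\mathbb P(\underline b\le Tx\le b)\ge p\}\tag{3.1}
$$
*are convex.*

*(b) For each $\eta>0$ there is $p_0(\eta)<1$ such that, if all factors are $\eta$-peaked and $p_0(\eta)<p<1$, the first set in (3.1) is convex.*

*Both statements remain true if the joint probability is replaced by $h^B$.*

*Proof.* *Reduction.* It suffices to find, under (R1) and (R2), a common multiplier at level $p_0=1-\varepsilon$. Here $\varepsilon$ must be absolute in (a) and may depend on $\eta$ in (b). In case (a), the pairs $(x,v)$ and $(-x,-v)$ have the same function $N$.

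To justify the reduction, take two feasible points, choose $p'\in(p_0,p)$, and relax all bounds by $\iota>0$. If $d<3$, append copies of a factor with zero coefficients. Convolve each factor density with the normal density of variance $1/k$, multiply by $e^{-t^2/k}$, normalize and center. This gives (R1) and preserves symmetry. It also preserves $\eta$-peakedness for large $k$, because the densities converge in the interior of their supports. Perturb the two endpoints by $o(1)$ so that (R2) holds.

For large $k$, the value of $h$ (or $h^B$) exceeds $p'$ at both endpoints. By Lemma 2.1 it is at least $p'$ on the segment. The events involved are closed, so this inequality survives $k\to\infty$. Finally let $\iota\downarrow0$ and $p'\uparrow p$.

We now construct the multiplier. Let $\mathbb P(S>y_0)=\varepsilon$ and $\lambda_0=\lambda(y_0)$. Both $y_0$ and $\lambda_0$ are positive for small $\varepsilon$. A large constant $K$ is fixed in Case 3, and $\varepsilon$ is chosen after $K$.

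*Case 1: $\lambda_0m_j(\lambda_0)\le K^2$ for all $j$.* Put $w_j=\min(1,\lambda_0^2\sigma_j^2)$ and $W=\sum w_j$. By Lemma 2.2(i), $\lambda_0m_j(\lambda_0)\le CK^2w_j$. Summing and using Lemma 2.2(iii), we get
$$CK^2W\ge\lambda_0y_0\ge c\log(c/\varepsilon).$$
For $\lambda\ge\lambda_0$,
$$w_j^2/\sigma_j(\lambda)^2\le Cw_j^2(\lambda^2+\sigma_j^{-2})\le C\lambda^2w_j .$$
Take $\theta_j=w_j/W$ in Lemma 2.3. For all $y\ge y_0$ it gives
$$(\partial_y+\gamma\partial_z)\log N\le-\lambda+C\lambda/\sqrt W .$$
This is negative when $\varepsilon$ is small.

*Preparation for the other cases.* We may now suppose $\lambda_0m_1(\lambda_0)>K^2$. Rescale $x$ so that $R=S-X_1$ has variance one, and replace $Y$ by $Y-(v_1/x_1)S$. These operations rescale and shear the $(y,z)$-plane, so they do not affect the existence of a common multiplier.

We use the notation of Lemma 2.4, with $g=e^{-U}$, $f=e^{-V}$ and $L=y_0-\alpha$. In case (a), put $\alpha=0$ and $\eta=1/2$. In both cases $\mathbb P(X>\alpha)\ge\eta$. Independence of $X$ and $R$ gives
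$$
\mathbb P(X>y_0-\tau_0)\le\varepsilon/\bar F(\tau_0)\le C\varepsilon.\tag{3.2}
$$
For small $\varepsilon$ it follows that $L>\tau_0$ and $g(\alpha)\ge\eta/(2L)$. In case (b) it also follows that $\alpha<t_+<y_0$, where $t_+$ is the point of Definition 1.1 for $X$. By (L1), there is an absolute $c_2>0$ such that $V(s)-V(0)\ge2c_2s$ for all $s\ge C$.

*Case 2: $U'(y_0)\le c_2$.* On $[\alpha,y_0]$ we have $g\ge g(\alpha)e^{-c_2L}$. Then (3.2) gives $\tau_0\eta e^{-c_2L}/(2L)\le C\varepsilon$. Thus $L$ is as large as we wish when $\varepsilon$ is small. In particular,
$$\Delta:=V(L)-V(0)\ge2c_2L .$$
Taking $u=L$ in (2.5), we obtain
$$
\omega(y_0)\le e^{c_2L-\Delta}\le e^{-\Delta/2}\le e^{-c_2L}.\tag{3.3}
$$

In case (b), $U(t_+)-U(\alpha)\ge\eta$, so $U'(y_0)\ge\eta/L$. The first condition in (2.6) then holds at $y_0$ with $\tau=\tau_0$ and $\kappa=c\eta/L$. We may take $\beta$ to be a small absolute multiple of $\eta/L$. The second condition follows from (3.3) for large $L$, and Lemma 2.4 applies.

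In case (a), take $\tau=L/(32C_1)$ and $\kappa=1/2$. Suppose the first condition in (2.6) failed at $y_0=L$. Then $U'\le2/\tau$ on $[0,L+\tau/2]$, and hence
$$\mathbb P(X>L)\ge\frac\tau2\,g(0)\,e^{-2L/\tau-1}\ge c .$$
This contradicts (3.2), so the condition holds. Next, symmetry of $R$ and convexity of $V$ give
$$F(-\tau)\ge\tau f(2\tau)\ge\tau f(0)e^{-2\tau\Delta/L}\ge ce^{-\Delta/(16C_1)} .$$
Therefore $\beta=c_1F(-\tau)^{C_1}/2$ satisfies $\beta^4\ge ce^{-\Delta/4}$. By (3.3), $\omega(y_0)\le c_1\beta^4$ for large $L$. Again Lemma 2.4 applies.

*Case 3: $U'(y_0)>c_2$.* The first condition in (2.6) now holds for all $y\ge y_0$, with $\tau=\tau_0$ and an absolute $\kappa$. We show that $\gamma=\beta a$ works for a small absolute $\beta$. Fix $y\ge y_0$, and write $\lambda=\lambda(y)$ and $m_1=m_1(\lambda)$. By monotonicity, $\lambda m_1>K^2$. Let $K_1$ be a large absolute constant.

Suppose first that $\lambda\sigma_1(\lambda)\ge K_1$. We claim that $\lambda$ is bounded below by an absolute constant. If $\lambda$ is below the constant of Lemma 2.2(i), then $0\le y-m_1\le4\lambda$, since $y-m_1$ is the tilted mean of $R$. So $y$ lies within a small fraction of $\sigma_1(\lambda)$ from $m_1$. There, by (L1) and concavity, the logarithm of the tilted density of $X$ has slope at most $C/\sigma_1(\lambda)$ in modulus. Hence
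$$c_2<U'(y)\le\lambda+C/\sigma_1(\lambda)\le2\lambda,$$
which proves the claim.

Apply Lemma 2.3 with $\theta_1=1-\beta$ and $\theta_j=\beta\sigma_j^2$ for $j>1$. Then $\bar\theta=1$ and $\gamma=\beta a$. By (2.4) for $R$, the right side of (2.2) is at most
$$C\big(\lambda/K_1+\beta(1+\lambda)\big).$$
This is less than $\lambda$ if $K_1$ is large and $\beta$ is small, so (2.1) holds. Fix $K_1$ and $\beta$ accordingly, with $\beta$ also admissible in Lemma 2.4.

Suppose next that $\lambda\sigma_1(\lambda)<K_1$. We claim that $\lambda(m_1-\alpha)$ is as large as we wish when $K$ is large. If $\lambda\sigma_1\le K$, it exceeds $K^2-CK$, because $|\alpha|\le C\sigma_1$. If $\lambda\sigma_1>K$, note that $\mathbb P(X>\alpha+c\eta\sigma_1)\ge\eta/2$ by (L1). Convexity of the cumulant function then gives
$$\lambda(m_1-\alpha)\ge\log\mathbb Ee^{\lambda(X-\alpha)}\ge c\eta K+\log(\eta/2).$$

Now take $u=m_1-\alpha$ in (2.5). The ratio there is unchanged if both densities are tilted by $\lambda$. The arguments in its denominator are the two tilted means. By (L1),
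$$\omega(y)\le Ce^{-c(m_1-\alpha)/\sigma_1(\lambda)}\le Ce^{-c\lambda(m_1-\alpha)/K_1}\le c_1\beta^4$$
for a sufficiently large $K$ depending only on $\eta$. Lemma 2.4 gives (2.1), with the same $\gamma=\beta a$. □

When the uncertainty is spread over many factors, no symmetry or shape condition is needed, and the threshold approaches that of Theorem 1.1.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $T$ be given by (1.2), let $E$ be convex, and let $\delta>0$. Suppose that for every non-normal factor $\xi_j$ and every $x\in E$,*
$$\operatorname{Var}\big(\xi_j(Ax)_j\big)\le\delta^2\operatorname{Var}(\xi^TAx).$$
*Then both sets in (3.1), restricted to $x\in E$, are convex for $1/2+C_0\delta<p<1$. The same holds for $h^B$.*

*Proof.* By enlarging $C_0$ we may assume that $\delta$ is small. Before the approximation used in Theorem 3.1, add a normal factor with an arbitrarily small constant coefficient, so that the variance is positive on the whole segment. Then split every normal factor into many independent normal pieces. After doubling $\delta$, we may assume (R1), (R2), $\operatorname{Var}S=1$ and $\sigma_j\le\delta$ for all $j$.

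We show that $\gamma=\operatorname{Cov}(S,Y)$ is a common multiplier. This number is the same for $(-x,-v)$. Put $\theta_j=\sigma_j^2$. By (2.2) and (2.4), inequality (2.1) holds whenever $\lambda=\lambda(y)\ge C_2$, for an absolute $C_2$.

Let $0\le\lambda\le C_2$. By Lemma 2.2(i),
$$\tilde\theta_j:=\sigma_j(\lambda)^2\Big/\sum_k\sigma_k(\lambda)^2=\sigma_j^2(1+O(\delta)).$$
For the weights $\theta-\tilde\theta$, the right side of (2.2) is therefore $O(\delta)$. The weights $\tilde\theta$ move $\bar S$ by $O(1)$ and leave $\bar W$ fixed. So it remains to prove, in the notation of (2.3), that
$$
|\partial_s\bar N(0,u)|\le C\delta(1+u^2).\tag{3.4}
$$

Under the tilted law, write $\bar S=\sum\bar x_j\bar\xi_j$ and $\bar W=\sum\bar v_j\bar\xi_j$ in terms of the standardized factors. Then $\bar x$ and $\bar v$ are orthonormal, and $|\bar x_j|\le2\delta$. With $\phi(t)=\mathbb E[(\bar W-u)^2e^{it\bar S}]$, Fourier inversion gives
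$$\partial_s\bar N(0,u)=-\frac{i}{2\pi}\int t\,\phi(t)\,dt .$$

By (L1), the cumulant functions $\Lambda_j$ of the $\bar\xi_j$ are analytic on a fixed disc, where $\Lambda_j(w)=w^2/2+O(|w|^3)$. For $|t|\le c/\delta$, evaluating at $it\bar x_j$, we have
$$
\phi(t)=e^{\sum\Lambda_j}\Big[\big(\textstyle\sum\bar v_j\Lambda_j'-u\big)^2+\sum\bar v_j^2\Lambda_j''\Big].
$$
The three sums are $-t^2/2+O(\delta|t|^3)$, $O(\delta t^2)$ and $1+O(\delta|t|)$, respectively. Hence
$$|\phi(t)-(1+u^2)e^{-t^2/2}|\le C\delta(1+u^2)e^{-t^2/8}.$$
The main term is even and contributes nothing to the integral.

For $|t|>c/\delta$ we use the characteristic functions $\varphi_j$ of the $\bar\xi_j$. Each density is a mixture of uniform densities on its level intervals. By (L1), a fixed share of the mixture has length at least $c$. Thus $|\varphi_j(s)|\le1-c\min(1,s^2)$. Bounded variation also gives $|\varphi_j(s)|\le C/|s|$. Together these yield $|\varphi_j(s)|\le(1+cs^2)^{-1/2}$.

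Expand $(\bar W-u)^2$ and use $|\mathbb E\bar\xi_je^{is\bar\xi_j}|\le|s|$. By concavity of the logarithm,
$$
|\phi(t)|\le C(1+u^2)t^2\max_{j,k}\prod_{l\ne j,k}|\varphi_l(t\bar x_l)|\le C(1+u^2)\,t^2(1+c\delta^2t^2)^{-c/\delta^2}.
$$
This range contributes at most $C(1+u^2)\delta^{-4}e^{-c/\delta^2}$, and (3.4) follows.

We have shown that $(\partial_y+\gamma\partial_z)\log N\le-\lambda+C\delta$ for $0\le\lambda\le C_2$. If $\mathbb P(S\le y)\ge1/2+C_0\delta$, the Berry–Esseen theorem gives $y\ge(C_0-C)\delta>0$. For $0\le\lambda\le C_2$, Lemma 2.2(i), applied to each $X_j$, gives $y\le4\lambda$. So (2.1) holds if $C_0$ is large. □

For normal factors $\delta$ is arbitrary, and we recover Theorem 1.1 for $p>1/2$.

The following examples show what can go wrong outside our assumptions. The first two rest on one observation. Consider a constraint $G(y_1/x_1,y_2/x_2)\ge p$ on $x>0$, with $G$ continuous. Suppose it holds strictly at the ratios $(u_1,u_2)$ and $(u_1',u_2')$, but fails at $(u_1,u_2')$. Realize the first two pairs with $x=(1,\vartheta)$ and $x'=(\vartheta,1)$. For small $\vartheta$ the midpoint is infeasible. Only three strict inequalities are involved, so the nonconvexity persists under pointwise approximation.

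**Example 3.1** (rows that are not proportional). Let the rows be $(\xi_1,q\xi_2)$ and $(q\xi_3,\xi_4)$, where the $\xi_j$ are independent with density $e^{-|t|}/2$. Put $p=1-\varepsilon$ and $b_i=x_i\log(1/(2\varepsilon))+y_i$. For $x>0$ with $q<x_1/x_2<1/q$, as $\varepsilon\to0$,
$$
\frac{1-h}{\varepsilon}\to\frac{e^{-y_1/x_1}}{1-q^2x_2^2/x_1^2}+\frac{e^{-y_2/x_2}}{1-q^2x_1^2/x_2^2}.
$$
At $q=0$ the limiting constraint is $e^{-u_1}+e^{-u_2}\le1$. The observation applies, with the two terms equal to $(0.7,0.2)$ and $(0.2,0.7)$. Hence, for one fixed small $q>0$, the first set in (3.1) is nonconvex for all $p<1$ sufficiently close to one.

**Example 3.2** (dependent factors). Let the rows be independent, each with density proportional to $e^{-|w_1|-B|w_2|}$ on the rhombus $|w_1|/B+|w_2|/B^2\le1$. This law is symmetric and logconcave. Give one row the right-hand side $y_1$. Give $k$ further rows the right-hand side $B^2x_2+\iota_ky_2$, where $y_2<0$.

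For $0<x_1<Bx_2$ and small $\iota_k$, each of the latter constraints is violated on a triangle at the vertex $(0,B^2)$. Its area is $B\iota_k^2y_2^2/(B^2x_2^2-x_1^2)$. Take $\iota_k$ to be a suitable multiple of $k^{-1/2}$. As $k\to\infty$ and then $B\to\infty$,
$$h\to F_0(y_1/x_1)\,e^{-(y_2/x_2)^2},$$
where $F_0$ is the Laplace distribution function. The observation applies, with the two terms equal to $(p^{0.7},p^{0.2})$ and $(p^{0.2},p^{0.7})$. Thus no absolute threshold exists for identically distributed symmetric logconcave rows, although $1/2$ suffices for a single row.

**Example 3.3** (neither symmetric nor peaked). Take one row $(\xi_1,\xi_2)$ with independent entries, where $-\xi_1$ is standard exponential and $\xi_2$ is uniform on $[-1,1]$. For $x=(1,t)$ and $|t|\le-b$ we have $h=e^b\sinh(t)/t$. This function has a strict local minimum at $t=0$. Taking $b$ slightly below $\log p$ gives a nonconvex feasible set for every $p\in(0,1)$.

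## 4 Application in Portfolio Optimization

Let $T_k$ be the vector of losses of $n$ assets in period $k$, for $k=1,\dots,r$. A portfolio $x$ and loss limits $b_k$ are chosen together:

$$
\begin{aligned}&\text{minimize}\ \ \textstyle\sum_k\pi_kb_k\\ &\text{subject to}\ \ \mathbb P(T_kx\le b_k,\ k=1,\dots,r)\ge p,\\ &\qquad\qquad\ \ \textstyle\sum_jx_j=1,\quad x\ge0.\end{aligned}\tag{4.1}
$$

Here $\pi_k\ge0$ are given weights, and linear relations among the $b_k$ may be added. The model of [14] is the special case of independent normal losses whose means, standard deviations and loss limits change at one common rate.

Suppose instead that the losses follow (1.2). The expected losses and the volatility levels $s_k$ may then vary freely between periods. By Theorem 3.1, problem (4.1) is convex for $p>p_0$ if the factors are symmetric, and for $p>p_0(\eta)$ if they are $\eta$-peaked. Every local solution is then global. The thresholds do not deteriorate as assets or periods are added.

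Theorem 3.2 reaches lower reliability levels for large diversified portfolios. Suppose the centered loss vector consists of a normal market component, with arbitrary covariance, plus independent asset-specific logconcave components of equal variance. Impose position limits $x_j\le\bar m/n$. Since $\sum x_j^2\ge1/n$, the theorem applies with $\delta=\bar m/\sqrt n$. Problem (4.1) is then convex for
$$p>\frac12+\frac{C_0\bar m}{\sqrt n},$$
however skewed the asset-specific components are.

Finally, $h^B$ depends only on the distributions of the individual rows. If the periods are dependent but have the marginal laws in (1.2), the constraint $h^B\ge p$ still guarantees the reliability required in (4.1). Under the assumptions above, it gives a convex problem in which the portfolio and the allocation of risk among periods are optimized together.
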